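# Unlabeled TDOA Data from $d+2$ Sensors Remove NLOS Errors up to a Rigid Motion in Generic Smooth Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—When non-line-of-sight (NLOS) errors are only known to be bounded, localization from time-difference-of-arrival (TDOA) measurements has an error floor proportional to the bound. We show that this floor can be removed by localizing many sources jointly. The sources lie in a convex obstacle-free region of $\mathbb R^d$, $d\ge2$. The environment is static, its wavefronts are smooth in the region, and its TDOA map is bi-Lipschitz. The sensor positions, the obstacles, and the NLOS errors are all unknown. For a generic such environment with at least $d+2$ sensors, we prove that every explanation of the data obeying fixed regularity bounds recovers the sources, up to one rigid motion, with error $O(\sigma+h)$. Here $\sigma$ bounds the measurement noise and $h$ is the spacing of the sources. The bound holds on compact subsets of an open set of full measure. With $d+1$ sensors, recovery fails even without noise. For regions that are nondegenerate throughout, a method based on linear programming attains the same bound away from the boundary, in polynomial time for fixed $d$.**

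***Index Terms*—Time-Difference of Arrival (TDOA), Non-Line of Sight (NLOS), Self-Calibration, Unique Localizability, Eikonal Equation**

## I. Introduction

A TDOA system locates a source by comparing the arrival times of its signal at several sensors. Indoors and in cities, the signal is refracted or diverted on its way, and the resulting NLOS errors can far exceed the measurement noise. They can be measured by surveying the site, but a survey is expensive. It is therefore important to know what accuracy is possible without one.

Wang, So, and Li [1] addressed this question assuming only a bound $\rho$ on the NLOS errors, and derived convex approximations of a robust least squares problem; see [2], [3] for later methods. Their analysis does not bound the localization error, and they observed that their estimators gain little from additional sensors. In the worst case, this limitation belongs to the model. Moving a source by $\rho/2$ changes each range difference by at most $\rho$, so no method can guarantee an error of smaller order than $\rho$. The same holds for the distance between two sources.

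In this paper, we ask whether this floor persists when the system has heard many sources, all at unknown positions, in one environment. We exploit a single physical fact: whatever the signals encounter elsewhere, they travel in straight lines at a known speed within the region occupied by the sources. For a convex region with smooth wavefronts and a bi-Lipschitz TDOA map, we show that this generically suffices. With $d+2$ sensors, that is, four in the plane or five in space, the unlabeled data determine the sources up to a rigid motion. Under a priori regularity bounds, and outside a set of arbitrarily small volume, the error is *linear* in the noise and the source spacing. Every link may be NLOS. With $d+1$ sensors, recovery is impossible.

Learning positions from unlabeled radio data is the aim of channel charting [4]. A recent TDOA-based method [5] uses known sensor positions and displacement measurements, and masks the NLOS data. TDOA self-calibration [6] allows unknown sensor positions but assumes line-of-sight propagation. The closest theorems concern distance difference representations. Lassas and Saksala [7] and Ivanov [8] recover a Riemannian metric from unlabeled TDOA data. For simple metrics, de Hoop *et al.* [9] treat finitely many sources, and Ilmavirta, Liu, and Saksala [10] prove Lipschitz stability. These works allow an inhomogeneous medium around the sources, but they need a continuum of sensors. To our knowledge, neither the minimal number of sensors in our setting nor a linear error bound with that number was known.

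Several ideas in the proofs come from elsewhere. Arrival times serve as coordinates in relativistic positioning [11]. Seismologists compare pairs of sources to cancel their common path [12], [13]. Differentiating a hypothetical second solution is the Terracini argument used for tensor identifiability [14]. Inverting a generic linear differential operator by another differential operator follows Gromov [15], and our argument on compositions of flows is Krener's [16].

Section II gives the model and the main theorem. Section III shows that the data determine the local geometry, and Section IV completes the analysis. Section V presents the linear programming method, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $Df$ is the Jacobian of $f$, and $\operatorname{sym}M=(M+M^T)/2$. Rigid motions include reflections. Vector fields act on functions by differentiation. We write $f\equiv_l g$ if $f-g=O(\|x\|^l)$ as $x\to0$.

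## II. Problem Formulation

Let $d\ge2$. Distinct sources $x_1,\dots,x_n$ lie in an open convex set $\Omega\subset\mathbb R^d$, whose closure lies in the interior of a compact convex set $K$. For $i=0,\dots,N$, let $R_i(x)$ be the travel time from $x$ to sensor $i$, including any fixed clock offset, multiplied by the propagation speed in $K$. We observe

$$y_a=\Phi(x_a)+\nu_a,\qquad \Phi=(R_i-R_0)_{i=1}^N,\qquad \|\nu_a\|\le\sigma. \tag{1}$$

If sensor $i$ is at $s_i$, then the NLOS error of [1] is $\Phi_i(x)-\|x-s_i\|+\|x-s_0\|$. It need not be small. The spacing of the sources is

$$h=\sup_{x\in\Omega}\min_a\|x-x_a\|.$$

We make two assumptions.

(a) Each $R_i$ belongs to $C^\infty(K)$ and satisfies the eikonal equation $\|\nabla R_i\|=1$. We call $R=(R_0,\dots,R_N)$ an *environment*.

(b) The environment is *resolving*: $\|\Phi(x)-\Phi(x')\|\ge c\|x-x'\|$ on $K$ for some $c>0$.

Assumption (a) says that $K$ is free space and that each sensor is reached through one smooth family of paths. Assumption (b) is an open condition, and it is needed for accuracy $O(\sigma)$ even when $R$ is known.

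Put $u_i=\nabla R_i$. Differentiating the eikonal equation gives $(u_i\cdot\nabla)u_i=0$. Hence the integral curves of $u_i$, called *$i$-rays*, are line segments along which $u_i$ is constant. Moreover,

$$2\nabla\Phi_i\cdot u_0=-\|\nabla\Phi_i\|^2,\qquad u_i=u_0+\nabla\Phi_i. \tag{2}$$

Thus the directions $u_i$ are smooth functions of $D\Phi$ wherever it has rank $d$.

As in robust optimization, we consider every scenario that is consistent with the data. Let $k=k(d)$ be the integer fixed in Section III. An *$L$-explanation* consists of an environment $R'$ on a compact convex set $K'$ and points $x'_1,\dots,x'_n$ such that:

- $K'$ contains the ball of radius $1/L$ about each $x_a'$;
- $R'$ is resolving with constant $1/L$, and its derivatives of orders $1,\dots,2k+2$ are bounded by $L$;
- $\|\Phi'(x'_a)-y_a\|\le\sigma$ for all $a$.

The truth is an $L$-explanation for all large $L$. The error of an explanation on a set $\Lambda\subset\Omega$ is

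$$\operatorname{err}(\Lambda)=\min_{T\text{ rigid}}\ \max_{a:\,x_a\in\Lambda}\|Tx'_a-x_a\|.$$

Our main theorem refers to the *regular points* of $R$. They form an open set, defined in Section III by conditions on finitely many derivatives of $R$.

**Theorem 1:** The following hold.

(i) Let $N+1\ge d+2$. The environments for which almost every point of $\Omega$ is regular form a dense $G_\delta$ set in the $C^\infty(K)$ topology.

(ii) Let $R$ be such an environment, and let it be resolving. For every $L$ and every compact set $\Lambda\subset\Omega$ of regular points, there is a constant $C$, independent of the sources and the noise, such that every $L$-explanation satisfies

$$\operatorname{err}(\Lambda)\le C(\sigma+h).$$

Moreover, $\operatorname{err}(\Omega)\to0$ as $\sigma+h\to0$, uniformly over $L$-explanations.

(iii) If $N+1\le d$, then no environment is resolving. If $N+1=d+1$, then for every resolving environment there are $L,c>0$ such that, for all small $h$, the noiseless data have an $L$-explanation with $\operatorname{err}(\Omega)\ge c$.

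The order $\sigma$ is optimal, since the noise can conceal a displacement of that order in a single source. The rigid motion is also unavoidable, since it can be applied to the whole scene. It is removed by knowing the positions of $d+1$ fixed, affinely independent sources in $\Lambda$.

## III. Local Geometry of the TDOA Data

We first show that some genericity assumption is necessary.

*Example 1:* Take $d+2$ plane waves $R_i(x)=u_i\cdot x$ whose directions affinely span $\mathbb R^d$. Polynomials of degree at most two form a space of dimension at least $d+4$. Hence one of them vanishes at every $u_i$ and is not a multiple of $\|u\|^2-1$. Adding a small multiple of it to $\|u\|^2-1$ gives an ellipsoid $\|M(u+c)\|=1$ through the $u_i$, with $M$ not orthogonal. The environment $R_i'(x)=M(u_i+c)\cdot x$ then satisfies $\Phi'(M^{-T}x)=\Phi(x)$. ∎

Thus the tangent planes of the data surface $\Phi(\Omega)$ are not enough, and we turn to higher derivatives.

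Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$ that vanish at $0$. The *jet* of $f$ at $x$ is the Taylor polynomial of $f(x+\cdot)-f(x)$ in $\mathcal P$. Jets of eikonal solutions lie in

$$\mathcal J_1=\{p\in\mathcal P:\|\nabla p\|^2\equiv_k1\}.$$

For a vector field $Y$ with $Y(0)\ne0$, put $I(Y)=\{f\in\mathcal P:Yf\equiv_k0\}$. For a vector $z\ne0$, let $V_j(z)$ be the space of homogeneous polynomials of degree $j$ annihilated by $\partial_z$.

The operator $\partial_z$ maps the homogeneous polynomials of degree $j$ onto those of degree $j-1$. The equations above can therefore be solved degree by degree, which gives three facts.

- $\mathcal J_1$ is an iterated affine bundle over the unit sphere. It is a connected analytic manifold with tangent space $I(\nabla p)$ at $p$.
- $\dim I(Y)=D_k:=\sum_{j=1}^k\dim V_j(z)=\binom{k+d-1}{d-1}-1$.
- For $1\le j\le k$, each nonzero element of $V_j(Y(0))$ is the lowest-order term of an element of $I(Y)$.

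Given $p\in\mathcal P^{d+2}$, put $\bar\Phi=(p_i-p_0)_{i=1}^d$ and $Q=D\bar\Phi(0)$. If $Q$ is invertible, then locally $p_{d+1}-p_0=\psi\circ\bar\Phi$. Define the rational maps

$$F(p)=\text{the jet of }\psi\text{ at }0,\qquad \gamma(p)=QQ^T.$$

The data surface is locally the graph of $\psi$, so $F$ is observable. The matrix $\gamma^{-1}$ is the Euclidean metric in the coordinates $\bar\Phi$, which is what we want to find. Let $\mathcal J$ be the set of $p\in\mathcal J_1^{d+2}$ with $Q$ invertible.

**Proposition 1:** For every sufficiently large $k$, there are an open set $\mathcal U\subset\mathcal P$ and a smooth map $\Gamma$ on $\mathcal U$, both semialgebraic, such that $\mathcal J\cap F^{-1}(\mathcal U)$ is dense in $\mathcal J$ and

$$\gamma(p)=\Gamma(F(p))\quad\text{for all }p\in\mathcal J\cap F^{-1}(\mathcal U).$$

We will show that a competing environment must have the same ray directions in data coordinates, though possibly assigned to other sensors. The next lemma handles that situation.

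**Lemma 1:** The following holds for an open dense set of tuples of unit vectors $(u_0,\dots,u_{d+1})$. Suppose that $M$ is invertible, that the vectors $u_j'=M(u_j+c)$ have unit length, and that $M^Tu'_j=\kappa_ju_{\pi(j)}$ for some scalars $\kappa_j$ and some map $\pi$ of the indices. Then $M$ is orthogonal.

*Proof:* We may assume that the $u_j$ are distinct and affinely span $\mathbb R^d$. Each $\kappa_j$ is nonzero. Also, $\pi$ takes no value three times, since three distinct unit vectors $u_j'$ cannot be parallel. Put $B_{jl}=u_{\pi(j)}\cdot(u_l-u_j)$. Then

$$\kappa_jB_{jl}=u_j'\cdot u_l'-1=\kappa_lB_{lj}. \tag{3}$$

If $\pi$ is the identity, then (3) forces all $\kappa_j$ to equal one number $\kappa$. The equations $M^TM(u_j+c)=\kappa u_j$ give $M^TM=\kappa I$ and $c=0$. Finally, $\|u_j'\|=1$ gives $\kappa=1$.

For any $\pi$ and any distinct $j,l,m$, (3) implies

$$B_{jl}B_{lm}B_{mj}=B_{lj}B_{ml}B_{jm}. \tag{4}$$

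There are finitely many maps $\pi$. It thus suffices to find, for each nonidentity $\pi$ that takes no value three times, a triple for which the analytic equation (4) does not hold identically.

Choose $j$ with $q=\pi(j)\ne j$. At least two indices lie outside $\{j,q\}$, so one of them, say $l$, has $\pi(l)\ne q$. Choose any $m\notin\{j,l\}$. Set $u_i=(\cos\theta_i,\sin\theta_i,0,\dots,0)$ and $\ell^r_{jl}=2\theta_r-\theta_j-\theta_l$. The lowest-order term of $B_{jl}$ at $\theta=0$ is $\frac12(\theta_l-\theta_j)\ell_{jl}^{\pi(j)}$. If (4) held identically, we would have

$$\ell_{jl}^{q}\,\ell_{lm}^{\pi(l)}\,\ell_{mj}^{\pi(m)}=-\ell_{jl}^{\pi(l)}\,\ell_{lm}^{\pi(m)}\,\ell_{mj}^{q}.$$

The form $\ell^q_{jl}$ involves three distinct variables and is proportional to no factor on the right. This contradicts unique factorization. ∎

*Proof of Proposition 1:* We use standard properties of semialgebraic sets, namely quantifier elimination, selection, analytic stratification, and tubular neighborhoods [17]. Since $D_k$ is a nonconstant polynomial in $k$, all large $k$ satisfy

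$$(d+3)D_{k-d-2}>(d+2)D_k. \tag{5}$$

Let $Z$ be the semialgebraic set of $p\in\mathcal J$ for which some $p'\in\mathcal J$ has $F(p')=F(p)$ and $\gamma(p')\ne\gamma(p)$. We first show that $Z$ has empty interior.

*Step 1: Differentiating a second solution.* Suppose otherwise. Then $p'$ can be selected as a smooth function of $p$ on some open set. Choose $p$ in this set so that the vectors $u_i=\nabla p_i(0)$ satisfy Lemma 1, no two are parallel, and any $d+1$ are affinely independent.

Put $\varphi=(\bar\Phi')^{-1}\circ\bar\Phi$ and $t=p_0'\circ\varphi-p_0$. Since $F(p')=F(p)$,

$$p_i'\circ\varphi\equiv_{k+1}p_i+t\quad\text{for all }i. \tag{6}$$

Near $0$ there are analytic functions $\lambda_i$ with $\sum_i\lambda_i=0$, $\sum_i\lambda_i\nabla p_i=0$, and every $\lambda_i(0)\ne0$. Taking gradients in (6) gives $\sum_i\lambda_i(\nabla p_i'\circ\varphi)\equiv_k0$.

Now vary $p$ in an arbitrary tangent direction $(f_i)$, where $f_i\in I(\nabla p_i)$. Let $f_i'\in I(\nabla p_i')$, $\dot\varphi$, and $\dot t$ be the resulting variations. By (6),

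$$f_i'\circ\varphi+(\nabla p_i'\circ\varphi)\cdot\dot\varphi\equiv_{k+1}f_i+\dot t.$$

Multiply by $\lambda_i$ and sum. Since $\dot\varphi(0)=0$, we obtain

$$\sum_i\lambda_if_i\equiv_{k+1}\sum_i\lambda_i\,(f_i'\circ\varphi).$$

The jet of $f_i'\circ\varphi$ lies in $I(Y_i)$, where $Y_i=(D\varphi)^{-1}(\nabla p_i'\circ\varphi)$. Hence the space $W=\sum_i\lambda_iI(Y_i)$, with products truncated at degree $k$, contains every $\lambda_iI(\nabla p_i)$.

*Step 2: Counting dimensions.* Clearly $\dim W\le(d+2)D_k$. Let $W_j$ consist of the degree-$j$ parts of those elements of $W$ that have no terms of lower degree. Then $\dim W=\sum_j\dim W_j$, and $W_j$ contains all the spaces $V_j(u_i)$ and $V_j(Y_i(0))$.

Suppose that the vectors $u_i$ and $Y_i(0)$ include $d+3$ pairwise nonparallel vectors $z_1,\dots,z_{d+3}$. The operator $\partial_{z_1}\cdots\partial_{z_{l-1}}$ annihilates $V_j(z_1)+\dots+V_j(z_{l-1})$ and maps $V_j(z_l)$ onto $V_{j-l+1}(z_l)$. Adding $V_j(z_l)$ to that sum therefore raises its dimension by at least $\dim V_{j-l+1}(z_l)$. Summing over $l$ and $j$ gives $\dim W\ge(d+3)D_{k-d-2}$, contrary to (5).

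Hence each $Y_j(0)$ is parallel to some $u_{\pi(j)}$. Lemma 1 applies with $M=D\varphi(0)^{-T}$ and $c=\nabla t(0)$, and shows that $D\varphi(0)$ is orthogonal. Since $Q=Q'D\varphi(0)$, we get $\gamma(p')=\gamma(p)$, a contradiction.

*Step 3: Constructing $\Gamma$.* Let $r=\dim F(\mathcal J)$. As $F$ is rational and $\mathcal J_1^{d+2}$ is connected and analytic, $F$ has rank $r$ on a dense subset of $\mathcal J$. Thus every nonempty open subset of $\mathcal J$ has an image of dimension $r$.

The set $Z$ is the full preimage of $F(Z)$ in $\mathcal J$. Hence $F(Z)$ has empty interior in $F(\mathcal J)$, and so has dimension less than $r$. Outside $F(Z)$, the relation $\Gamma(F(p))=\gamma(p)$ defines a semialgebraic map.

After deleting a further set of dimension less than $r$, we are left with an analytic manifold, relatively open in $F(\mathcal J)$, on which $\Gamma$ is smooth. Its preimage is dense in $\mathcal J$. Extend $\Gamma$ by retraction to a tubular neighborhood $\mathcal U$ that meets $F(\mathcal J)$ only in this manifold. ∎

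We can now define regularity. Put $X_i=u_i\cdot\nabla$ and $\xi_i=(u_i,-1)$. For a field $w=(v,\tau)$ with values in $\mathbb R^d\times\mathbb R$, define

$$(\mathcal Aw)_i=u_i^T(Dv)u_i-u_i\cdot\nabla\tau,\qquad i=0,\dots,d+1.$$

In any environment, this equals $X_i(\xi_i\cdot w)$. We call $w$ *trivial* if $w(x)=(Sx+c,\tau_0)$ with $S$ skew-symmetric. A jet $p\in\mathcal J$, with $u_i=\nabla p_i$, is *regular* if:

- (R1) any $d+1$ of the vectors $\xi_i(0)$ are linearly independent;
- (R2) $F(p)\in\mathcal U$;
- (R3) for $i\ne j$, the first $d$ fields in the list $X_i,X_j,[X_i,X_j],[X_i,[X_i,X_j]],\dots$ are independent at $0$;
- (R4) for each $i$, no nonzero trivial $w$ satisfies $\xi_i\cdot w\equiv_k0$;
- (R5) the map from the derivatives of $w$ at $0$ of order at most $k$ to those of $\mathcal Aw$ of order at most $k-1$ has the largest rank that occurs on $\mathcal J$.

A point $x$ is *regular* if $(R_0,\dots,R_d,R_j)$ has a regular jet at $x$ for each $j>d$.

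**Proposition 2:** For every sufficiently large $k$, the regular jets form an open dense semialgebraic subset of $\mathcal J_1^{d+2}$, and Theorem 1(i) holds.

The proof is in the Appendix. We fix such a $k$ from now on.

Near a regular point, use $\bar y=\bar\Phi(x)=(\Phi_1,\dots,\Phi_d)(x)$ as coordinates, and put $E=\partial x/\partial\bar y$. Differentiating $E^TE=\gamma^{-1}$ gives the classical equations

$$\partial E/\partial\bar y_l=EC_l,\qquad l=1,\dots,d, \tag{7}$$

where the $C_l$ are the matrices of Christoffel symbols of the metric $\gamma^{-1}$. By Proposition 1, the $C_l$ are fixed smooth functions of the derivatives of $\psi$ of orders $1,\dots,k+1$. This holds in *any* environment in which the jet of $\psi$ lies in $\mathcal U$.

## IV. Analysis of the Joint Localization Problem

### A. Unique Localizability Analysis

Our uniqueness result does not need Assumption (a) in full. It allows nonconvex regions and switching between propagation paths.

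**Proposition 3:** Let $\Omega,\Omega'\subset\mathbb R^d$ be open, with $\Omega$ connected. Let $R$ and $R'$ be tuples of functions on $\Omega$ and $\Omega'$ that are $C^k$ eikonal solutions outside closed null sets. Suppose that almost every point of $\Omega$ is regular for $R$. Then every locally bi-Lipschitz map $\varphi:\Omega\to\Omega'$ with $\Phi'\circ\varphi=\Phi$ is a rigid motion.

*Proof:* Almost every $x$ is a regular point at which $\varphi$ is differentiable and for which $R'$ is a $C^k$ solution near $\varphi(x)$. At such a point, $D\bar\Phi'D\varphi=D\bar\Phi$, so $D\bar\Phi'$ is invertible. The two environments then have the same local function $\psi$. Proposition 1 gives $\gamma'=\gamma$, so $D\varphi(x)$ is orthogonal.

By invariance of domain, $\varphi$ is a local homeomorphism. Both $\varphi$ and its local inverses have orthogonal derivatives almost everywhere, so they are locally $1$-Lipschitz. Hence $\varphi$ preserves distances locally. As $\Omega$ is connected, it is a rigid motion. ∎

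*Proof of Theorem 1(iii):* A resolving map has a Jacobian of rank $d$, so $N\ge d$. Let $N=d$, and fix $x^\circ\in\Omega$. The construction in the Appendix changes $R_1$ slightly, within a thin tube about one ray, so that $R_1'(x^\circ)\ne R_1(x^\circ)$. For a small change, $R'$ is resolving and $\Phi(\bar\Omega)\subset\Phi'(\operatorname{int}K)$.

The map $\varphi=(\Phi')^{-1}\circ\Phi$ is the identity outside the tube but moves $x^\circ$. It therefore has positive uniform distance from the rigid motions. For small $h$, the points $x_a'=\varphi(x_a)$ give the required explanation. ∎

### B. Linearized Analysis

Proposition 1 uses many derivatives of the data, and estimating them amplifies the noise. To obtain a linear error bound, we use two further results. The first shows that an error $\theta$ in the direction of a ray causes only an error of order $\theta^2$ in the range along it.

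**Lemma 2:** Let $f$ be a $C^2$ eikonal solution on a compact convex set, let $x,x'$ be interior points, and let $e$ be a unit vector. Suppose that $\|e-\nabla f(x)\|\le\theta$ and that $x'$ is within $\theta$ of the line $x+\mathbb Re$. For small $\theta$,

$$f(x')-f(x)=e\cdot(x'-x)+O(\theta^2).$$

The constants depend only on the diameter of the set, a bound on $D^2f$, and the distance from $x'$ to the boundary.

*Proof:* Put $u=\nabla f(x)$ and write $x'-x=su+z$ with $z\perp u$. Then $z=O(\theta)$. At $x+su$, the value of $f$ is $f(x)+s$ and its gradient is $u$. Hence $f(x')=f(x)+s+O(\theta^2)$. On the other hand,

$$e\cdot(x'-x)=s-\tfrac s2\|e-u\|^2+(e-u)\cdot z=s+O(\theta^2).\qquad∎$$

The second result is a rigidity inequality in the maximum norm, with no loss of derivatives.

**Proposition 4:** Let $B\subset\Omega$ be a ball centered at a regular point $x^\circ$. There are a smaller concentric ball $B_0$ and a constant $C$ with the following property. Suppose that a bounded Borel field $w=(v,\tau)$ satisfies

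$$|\xi_i(x)\cdot(w(x')-w(x))|\le\delta \tag{8}$$

whenever $x,x'\in B$ lie on a common $i$-ray, for $0\le i\le d+1$. Then $\sup_{B_0}\|w-w_0\|\le C\delta$ for some trivial field $w_0$.

*Proof:* We first control smooth averages of $w$, and then show that each value of $w$ is nearly such an average.

*Step 1: A differential left inverse.* Take a regular point as the origin. We claim that, for smooth $w$, the relation $\mathcal Aw\equiv_k0$ implies $\operatorname{sym}Dv(0)=0$ and $\nabla\tau(0)=0$.

Since $\mathcal A$ annihilates constants, we may assume $w(0)=0$. Let $p^s$ be the jet of the tuple $(R_i(x+sv(x))-s\tau(x))_{i=0}^{d+1}$. Then $F(p^s)$ is constant in $s$, while

$$\gamma(p^s)=Q(I+sDv(0))(I+sDv(0))^TQ^T.$$

The velocity of $p^s$ at $s=0$ is the jet of $(\xi_i\cdot w)_i$, which is tangent to $\mathcal J$ because $\mathcal Aw\equiv_k0$. Differentiating $\gamma=\Gamma\circ F$ along this tangent vector gives $\operatorname{sym}Dv(0)=0$. Then $u_i\cdot\nabla\tau(0)=0$ for all $i$, and the claim follows.

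Thus, at each $x$ near $x^\circ$, the pair $(\operatorname{sym}Dv,\nabla\tau)$ is a linear function of the derivatives of $\mathcal Aw$ of order at most $k-1$. The map in (R5) has constant rank there, so its pseudoinverse is smooth in $x$. Hence

$$(\operatorname{sym}Dv,\nabla\tau)=\mathcal L\mathcal Aw \tag{9}$$

for a differential operator $\mathcal L$ of order at most $k-1$ with smooth coefficients. This identity extends to distributions.

Now let $w$ satisfy (8). Near $x^\circ$, the function $\xi_i\cdot w$ is within $\delta$ of a function that is constant along $i$-rays and is therefore annihilated by $X_i$. Also, with $e=\operatorname{sym}Dv$, we have $\partial_j\partial_lv_m=\partial_je_{lm}+\partial_le_{jm}-\partial_me_{jl}$. By (9), there is an $r>0$ such that

$$|\langle g,\zeta\rangle|\le C\delta\|\zeta\|_{C^{k+1}} \tag{10}$$

for every entry $g$ of $\operatorname{sym}Dv$, $\nabla\tau$, or $D^2w$, and every test function $\zeta$ supported in $B(x^\circ,3r)$.

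*Step 2: An averaging formula.* By (R1), $w(x)$ is a combination, with smooth coefficients, of any $d+1$ of the numbers $\xi_i(x)\cdot w(x)$. By (8), for small $s$,

$$\xi_i(x)\cdot w(x)=\xi_i(x)\cdot w(x+su_i(x))+O(\delta).$$

Apply these two facts $d$ times, each time omitting the index just used. For small $s=(s_1,\dots,s_d)$, this gives

$$w(x)=\sum_\alpha M_\alpha(x,s)\,w(\Theta_\alpha(x,s))+O(\delta). \tag{11}$$

Here $\alpha$ runs over words of length $d$ in which consecutive indices differ, and the matrices $M_\alpha$ are smooth. The point $\Theta_\alpha(x,s)$ is reached from $x$ by following $X_{\alpha_1},\dots,X_{\alpha_d}$ for times $s_1,\dots,s_d$.

For each $l\le d$, the composition of the first $l$ flows from $x^\circ$ has rank $l$ on an open dense set of small times. This is clear for $l=1$. Suppose that it holds for some $l<d$. Locally, the image is then an $l$-dimensional manifold tangent to $X_{\alpha_l}$. If $X_{\alpha_{l+1}}$ were tangent to an open piece of it, so would be all brackets of the two fields, contrary to (R3). Wherever $X_{\alpha_{l+1}}$ is not tangent, the next flow raises the rank.

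Hence there is an arbitrarily small $s^*$ at which all the maps $\Theta_\alpha(x^\circ,\cdot)$ are nonsingular. Average (11) against a smooth density concentrated near $s^*$, and change variables in each term. For $x$ in a small ball $B_0$, we get

$$w(x)=\int G(x,y)w(y)\,dy+O(\delta), \tag{12}$$

where $G(x,\cdot)$ is supported in $B(x^\circ,r)$ and is uniformly bounded in $C^{k+1}$.

*Step 3: Conclusion.* Let $\chi$ be a smooth even probability density supported in $B(0,r)$. By (10), $w*\chi$ is within $O(\delta)$ of a trivial field $w_0$ on $B(x^\circ,r)$. Trivial fields satisfy (8) with $\delta=0$ and are unchanged by this convolution. We may therefore subtract $w_0$ and assume that $w*\chi=O(\delta)$ on that ball.

Fix $x\in B_0$ and put $H(z)=\int G(x,y)w(y+z)\,dy$. Then $\int\chi H=O(\delta)$, and (10) gives $D^2H=O(\delta)$ on $B(0,r)$. Since $\chi$ is even, Taylor's formula gives $H(0)=O(\delta)$. By (12), $w(x)=O(\delta)$. ∎

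### C. Error Analysis

*Proof of Theorem 1(ii):* Put $\varepsilon=\sigma+h$. The points $x'_a$ form a set of diameter $O(1+\sigma)$, so only small $\varepsilon$ matters. It suffices to show that every sequence of data sets and $L$-explanations with $\varepsilon\to0$ has a subsequence along which $\operatorname{err}(\Omega)\to0$ and $\operatorname{err}(\Lambda)=O(\varepsilon)$. We suppress the sequence index.

*Step 1: Convergence.* Shrink $K'$ to the closed $1/L$-neighborhood of the convex hull of the $x_a'$. Translate so that $x_1'=0$, and subtract a common constant from the $R_i'$ so that $R_0'(0)=0$. By the Blaschke and Arzelà–Ascoli theorems, along a subsequence $K'\to K^*$, and $R'\to R^*$ in $C^{2k+1}$ on compact subsets of $\operatorname{int}K^*$. The limit $\Phi^*$ is bi-Lipschitz.

We have $h\to0$ and $\|\Phi'(x_a')-\Phi(x_a)\|\le2\sigma$. Hence each $\Phi(x)$ with $x\in\bar\Omega$ is attained by $\Phi^*$ at a point at distance at least $1/L$ from $\partial K^*$. By Proposition 3, $(\Phi^*)^{-1}\circ\Phi$ is a rigid motion. Apply its inverse to all the explanations, so that $\Phi^*=\Phi$ on $\bar\Omega$. By (2), after adjusting the common constant, $R'\to R$ in $C^2(\bar\Omega)$. Moreover,

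$$\|x_a'-x_a\|\le L\big(2\sigma+\|\Phi(x_a)-\Phi'(x_a)\|\big)\to0$$

uniformly in $a$. This proves that $\operatorname{err}(\Omega)\to0$.

*Step 2: A coarse local bound.* Work in a small ball about a regular point $x^\circ$, shrinking it finitely many times as needed. The inverse function theorem defines maps $\varphi\to\mathrm{id}$ with $\bar\Phi'\circ\varphi=\bar\Phi$. Put $t=R_0'\circ\varphi-R_0$, so that $t\to0$. These definitions eventually agree on overlapping balls.

For sources in the ball, $x_a'=\varphi(x_a)+O(\sigma)$. Hence $\Phi'\circ\varphi-\Phi$ is $O(\sigma)$ at these sources. It is uniformly Lipschitz, so throughout the ball

$$R_i'\circ\varphi=R_i+t+O(\varepsilon),\qquad i=0,\dots,N. \tag{13}$$

For $j>d$, write $\Phi_j=\psi_j\circ\bar\Phi$ and $\Phi_j'=\psi_j'\circ\bar\Phi'$. The difference $\psi_j'-\psi_j$ is $O(\varepsilon)$ in $C^0$ and bounded in $C^{2k+2}$. By the interpolation inequality $\|f\|_{C^{k+1}}^2\le C\|f\|_{C^0}\|f\|_{C^{2k+2}}$, it is $O(\sqrt\varepsilon)$ in $C^{k+1}$.

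Consequently, the metrics of the two environments differ by $O(\sqrt\varepsilon)$, and so do the coefficients in (7). Move the explanation rigidly so that $\varphi(x^\circ)=x^\circ$ and $E'=E+O(\sqrt\varepsilon)$ at $\bar\Phi(x^\circ)$. Grönwall's inequality for (7), followed by (2), gives

$$\varphi=\mathrm{id}+O(\sqrt\varepsilon),\qquad u_i'\circ\varphi=u_i+O(\sqrt\varepsilon). \tag{14}$$

*Step 3: A linear local bound.* Let $x,x'$ lie in the ball on a common $i$-ray. Apply Lemma 2 to $R_i'$ at $\varphi(x)$ and $\varphi(x')$, with $e=u_i(x)$. By (14),

$$R_i'(\varphi(x'))-R_i'(\varphi(x))=u_i(x)\cdot(\varphi(x')-\varphi(x))+O(\varepsilon).$$

We also have $R_i(x')-R_i(x)=u_i(x)\cdot(x'-x)$. By (13), the field $w=(\varphi-\mathrm{id},t)$ satisfies (8) with $\delta=O(\varepsilon)$.

Proposition 4 gives $w=(Sx+c,\tau_0)+O(\varepsilon)$ on a smaller ball. By (14), $S=O(\sqrt\varepsilon)$, so $I+S$ is within $O(\varepsilon)$ of the rotation $\exp S$. Returning to the alignment of Step 1, we obtain for each regular $x$ rigid motions $T_x\to\mathrm{id}$ and constants $\tau_x\to0$ such that

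$$\varphi=T_x+O(\varepsilon),\qquad t=\tau_x+O(\varepsilon) \tag{15}$$

on a fixed ball about $x$.

*Step 4: A single rigid motion.* The regular set may be disconnected, so the motions $T_x$ must be compared. Call regular points $x,x'$ *equivalent* if $(T_x,\tau_x)$ and $(T_{x'},\tau_{x'})$ differ by $O(\varepsilon)$. By (15), the equivalence classes are open.

We claim that regular points $x$ and $x'=x+su_i(x)$ are equivalent. Normalize so that $T_x=\mathrm{id}$ and $\tau_x=0$; then (14) holds near $x$. Let $\mu\to0$ be the distance of $(T_{x'},\tau_{x'})$ from $(\mathrm{id},0)$. Then

$$(T_{x'}-\mathrm{id},\tau_{x'})=w_0+O(\mu^2),$$

where $w_0$ is a trivial field of size comparable to $\mu$.

As $z$ ranges over a neighborhood of $x$, the point $z'=z+su_i(z)$ ranges over a neighborhood of $x'$. Apply Lemma 2 at $\varphi(z)$ and $\varphi(z')$, now with $\theta=O(\sqrt\varepsilon+\mu)$. Together with (13) and (15), it gives

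$$\xi_i(z')\cdot w_0(z')=O(\varepsilon+\mu^2).$$

By (R4), the supremum of $|\xi_i\cdot w_0|$ over this neighborhood is a norm on the trivial fields. Hence $\mu=O(\varepsilon+\mu^2)$, which proves the claim.

Let $\mathcal C$ be the closure in $\Omega$ of one class. Regular points are dense, and the ray flows are local diffeomorphisms. By the claim, $\mathcal C$ is therefore invariant under these flows. By Assumption (b), the $u_i$ span $\mathbb R^d$ everywhere, so $\mathcal C$ is open. Thus $\mathcal C=\Omega$, and since classes are open, there is only one.

Finally, cover $\Lambda$ by finitely many balls on which (15) holds. Since $x'_a=\varphi(x_a)+O(\sigma)$ on each of them, $\operatorname{err}(\Lambda)=O(\varepsilon)$. ∎

## V. A Linear Programming Method

Finding an explanation is a nonconvex problem. When the whole region is regular, as is every small enough ball about a regular point, this search can be avoided. The following method takes as input the data, a bound $\varepsilon\ge\sigma+h$, and a constant $A$. Let $\bar y_a$ denote the first $d$ entries of $y_a$, and put $y_{a,0}=0$, $r=\sqrt\varepsilon$, and $\varrho=\varepsilon^{1/(2k+2)}$.

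1) *Local fitting.* For each $a$, find by linear programming a polynomial $\hat\psi_a$ of degree at most $2k+1$ that minimizes $\max_b|\hat\psi_a(\bar y_b)-y_{b,d+1}|$, where $b$ ranges over indices with $\|y_b-y_a\|\le\varrho$. From $\Gamma$ and the derivatives of $\hat\psi_a$ at $\bar y_a$, compute estimates $\hat\gamma_a$ and $\hat C_{a,l}$.

2) *Coarse localization.* Join $a$ and $b$ if $\|y_a-y_b\|\le r$, and take a breadth-first spanning tree rooted at $1$. Set $\tilde x_1=0$ and $\tilde E_1=\hat\gamma_1^{-1/2}$. For a child $b$ of $a$, with $\Delta=\bar y_b-\bar y_a$, set

$$\tilde x_b=\tilde x_a+\tilde E_a\Delta,\qquad \tilde E_b=\tilde E_a\Big(I+\sum_l\Delta_l\hat C_{a,l}\Big).$$

3) *Ray detection.* Compute directions $\tilde u_{a,0},\dots,\tilde u_{a,d+1}$ from $\tilde E_a$, $\nabla\hat\psi_a(\bar y_a)$, and (2), and normalize them. Let $\mathcal B$ be the set of triples $(a,b,i)$ for which $\tilde x_b$ is within $Ar$ of the line $\tilde x_a+\mathbb R\tilde u_{a,i}$.

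4) *Refinement.* Return the points $z_a$ of a solution to the linear program

$$\begin{aligned}\min_{z,t}\ \max_{(a,b,i)\in\mathcal B}\ &\big|\tilde u_{a,i}\cdot(z_b-z_a)-(t_b-t_a)-(y_{b,i}-y_{a,i})\big|\\ \text{s.t. }\ &\|z_a-\tilde x_a\|_\infty\le Ar\quad\text{for }a=1,\dots,n.\end{aligned} \tag{16}$$

**Theorem 2:** Let $R$ be a resolving environment with $N+1\ge d+2$, and suppose that every point of $\bar\Omega$ is regular. For every sufficiently large $A$ and every compact $\Lambda\subset\Omega$, there are $C,\varepsilon_0>0$ such that the points $x_a'=z_a$ satisfy $\operatorname{err}(\Lambda)\le C\varepsilon$ whenever $\sigma+h\le\varepsilon\le\varepsilon_0$.

*Proof:* In Step 1, the Taylor polynomial of $\psi$ has residual $O(\varepsilon)$. It therefore differs from $\hat\psi_a$ by $O(\varepsilon)$ at the points used. Since $\Omega$ is convex, these points are $O(\varepsilon)$-dense in a ball of radius comparable to $\varrho$ that lies within $O(\varrho)$ of $\bar y_a$. By rescaling and the equivalence of norms on polynomials, the derivatives of order at most $k+1$ have error $O(\varepsilon/\varrho^{k+1})=O(r)$. By compactness of $\bar\Omega$, the estimates $\hat\gamma_a$ and $\hat C_{a,l}$ are defined and have error $O(r)$, uniformly in $a$.

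Choose Euclidean coordinates in which $x_1=0$ and $E=\gamma^{-1/2}$ at $x_1$. Following segments in $\Omega$ shows that the graph in Step 2 is connected and that the tree has depth $O(1/r)$. By (7), each edge multiplies the error in $(\tilde x,\tilde E)$ by at most $1+O(r)$ and adds $O(r^2)$. Thus

$$\tilde x_a=x_a+O(r),\qquad \tilde u_{a,i}=u_i(x_a)+O(r),$$

with constants independent of $A$.

For large $A$, the choice $z_a=x_a$, $t_a=R_0(x_a)$ is feasible for (16). By Lemma 2, its objective value is $O(\varepsilon)$. Given an optimal solution, define

$$w(x)=(z_a-x_a,\ t_a-R_0(x_a)),$$

where $x_a$ is the source nearest to $x$, with ties broken by index.

If $x,x'\in\Omega$ lie on a common $i$-ray, then their nearest sources give a triple in $\mathcal B$, provided that $A$ is large. Subtracting the two residuals for this triple, and using $z_a-x_a=O(r)$, gives (8) with $\delta=O(\varepsilon)$.

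Apply Proposition 4 on a finite connected family of overlapping balls that covers $\Lambda$. Trivial fields that agree to $O(\varepsilon)$ on an overlap do so on all of $\Omega$. Hence $z_a-x_a=Sx_a+c+O(\varepsilon)$ on $\Lambda$ for one vector $c$ and one skew-symmetric $S=O(r)$. Since $I+S=\exp S+O(\varepsilon)$, the theorem follows. ∎

For fixed $d$, Problem (16) has $O(n)$ variables and $O(n^2)$ constraints, and $\Gamma$ is one fixed semialgebraic map. The method therefore runs in time polynomial in $n$ and the number of digits of precision. The order $k$ supplied by our proof is large, and we do not claim that the method is practical as it stands.

## VI. Conclusion

We showed that the error floor of the bounded NLOS model disappears when many sources in one environment are localized together. In a generic smooth resolving environment, $d+2$ sensors are necessary and sufficient for recovery up to a rigid motion. Under a priori regularity bounds, the error on compact sets of regular points is linear in the noise and the source spacing.

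Several questions remain open. The constants depend on the environment, and we have not estimated them. Exactly spherical wavefronts violate (R4) and need a separate analysis. Finally, Proposition 3 permits switching between propagation paths, whereas the linear error bound does not. It would be interesting to know whether that bound extends to this case.

## Appendix: Proof of Proposition 2

*Regular jets.* Each of (R1)–(R5) is open and semialgebraic, and (R2) is dense by Proposition 1. The other four are maximal-rank conditions on the connected analytic manifold $\mathcal J_1^{d+2}$, so it suffices to satisfy each of them once. This is immediate for (R1) and (R5).

For (R3), let $k\ge d$, fix $i\ne j$, and start with nonparallel directions $u_i,u_j$ at $0$. The $l$-fold bracket at $0$ equals $\partial_{u_i}^l\nabla p_j(0)$ plus terms that involve derivatives of $p_j$ only up to order $l$. Add to $p_j$ a multiple of $(z\cdot x)^{l+1}$ with $z\perp u_j$, and correct the higher-order terms to remain in $\mathcal J_1$. The earlier vectors in the list are unchanged, and this bracket changes by a multiple of $(z\cdot u_i)^lz$. For $l\le d-2$, the earlier vectors span a proper subspace containing $u_j$. We can thus choose $z$ outside that subspace with $z\cdot u_i\ne0$. Induction on $l$ gives independence.

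For (R4), take the distance function to an ellipsoid with distinct axes. It is analytic on the connected exterior. If $u\cdot(Sx+c)-\tau_0$ vanishes to infinite order at one exterior point, then it vanishes on the whole exterior and hence on the ellipsoid, where $u$ is the unit normal. The field $Sx+c$ has zero flux, so $\tau_0=0$. It is then tangent to the ellipsoid, whose symmetry group is finite, so it vanishes. Since the trivial fields form a finite-dimensional space, some finite order of vanishing already forces this conclusion.

*Perturbing an environment.* Fix a sensor $i$ and a point $x^\circ\in\operatorname{int}K$. Let $H$ be the hyperplane through $x^\circ$ orthogonal to $u_i(x^\circ)$. Choose an interval $J$ slightly larger than the set of $s$ with $x^\circ+su_i(x^\circ)\in K$. For a small closed disc $D\subset H$ about $x^\circ$, the map $(z,s)\mapsto z+su_i(z)$ embeds $D\times J$ as a tube whose ends lie outside $K$.

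Let $\eta$ be a small smooth function supported in the interior of $D$. Solve the eikonal equation by characteristics, with data $R_i+\eta$ on $H$. The new characteristic map is still an embedding. It agrees with the old one near the side of the tube, and its ends remain outside $K$. We thus obtain a smooth solution on $K$ that equals $R_i$ outside the tube and depends smoothly on $\eta$.

*Generic environments.* Take $\eta$ to be a cutoff function times a polynomial of degree at most $k$, independently for each sensor. Tangent vectors to $\mathcal J_1$ are parametrized by their restrictions to $H$. Hence the map from the polynomial coefficients to the jets at $x^\circ$ is a submersion. This remains true for nearby points and nearby environments. The nonregular jets form a null set. By Fubini's theorem, almost every small perturbation makes almost every point of a fixed neighborhood of $x^\circ$ regular.

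Compact sets of regular points remain regular under small perturbations. Therefore, the set $\mathcal O_m$ of environments whose nonregular points in $\Omega$ have volume less than $1/m$ is open. To see that it is dense, cover $\bar\Omega$ by finitely many of the above neighborhoods and perturb for each in turn. Take each perturbation so small that it loses arbitrarily little of the regular volume already gained.

The environments form a closed subset of the Fréchet space $C^\infty(K)^{N+1}$. By Baire's theorem, $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ set, which is Theorem 1(i). ∎
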